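# AD-HOC MICROPHONE ARRAY CALIBRATION IN NON-DIFFUSE NOISE: PLANAR VERSUS VOLUMETRIC ARRAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibration from ambient noise usually assumes a diffuse sound field. We determine what can be recovered when the field consists of uncorrelated plane waves whose directional power density is unknown, depends on frequency, and is only known to lie between two positive bounds. Consider a large number $N$ of microphones placed at random in a disc or a ball, with the dimension known and the coherences of nearby pairs measured to a small tolerance $\delta$ in a bounded band. For a planar array, the optimal worst-case error has order $(\log\log(1/\delta)/\log(1/\delta))^2$, plus a floor of order $N^{-2}$ up to logarithmic factors. The lower bound holds however close to diffuse the field is known to be. For a volumetric array, the error has order $\delta$, up to a term of size $\exp(-N^{2/3-o(1)})$. Both upper bounds need only one frequency. Finally, given exact coherences of all pairs in a band reaching down to zero frequency, seven microphones in general position in space determine their geometry, and six do not. The results concern the information in the data; no efficient algorithm is claimed.

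**Index Terms** – Ad-hoc microphone array calibration, Non-diffuse noise, Partial coherence measurements, Identifiability

## 1. INTRODUCTION

An ad hoc microphone array must know its geometry before it can localize sources or steer beams. Ambient noise is an attractive calibration signal, since it needs no loudspeaker and no action from the user. However, the directions from which it arrives are also unknown.

McCowan et al. [1] assumed a diffuse field and fitted a sinc function to the coherence of each pair of microphones. Taghizadeh et al. [2] observed that only short distances are reliable, and recovered the others by Euclidean distance matrix completion. For $N$ microphones on a table, the extended analysis in [3] gives an error of order $N^{-1/2}$. These guarantees represent the departure from diffuseness by independent errors on the distances. An uneven power pattern, such as the one measured in [2], instead biases all the pairs together. The diffuseness can be enhanced [4] and outlying distances can be rejected [5], but it has remained unclear whether more microphones or longer recordings can remove this bias.

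Related questions arise in ocean acoustics [6] and seismology. There, the travel-time bias caused by anisotropy has been computed for widely separated sensors [7], and corrected using known station positions [8]. Thrun [9] recovers an array from the arrival times of separately observed far-field events, first up to an affine map and then metrically. We follow the same two stages, but observe only the second-order statistics of a continuum of simultaneous waves. To our knowledge, neither the optimal accuracy nor the minimum number of microphones was known for noise of unknown directivity.

In this paper, we show that the answer depends on the dimension of the array. Large random arrays of either dimension determine their shape stably up to an affine map. A volumetric array then obtains the metric from the wave equation, much as a known volumetric array measures wave speed [10]. A planar array must read the metric from the edge of its spatial spectrum, which can be located only with logarithmic accuracy. The tabletop configuration of [2, 3] therefore has a limitation that no algorithm can remove. We also show that, with exact data down to zero frequency, the threshold for a generic array in space is seven microphones.

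Section 2 describes the measurements and Section 3 states the results. The upper bounds are proved in Section 4 and the planar lower bound in Section 5. Section 6 treats the minimum number of microphones, and Section 7 concludes.

## 2. COHERENCE MEASUREMENTS

### 2.1. Non-Diffuse Field Coherence Model

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^3$. At wavenumber $k$, the field is a superposition of uncorrelated plane waves with power density $f_k$. Microphones at $x_i$ and $x_j$, with baseline $z_{ij}=x_i-x_j$, have coherence $F_k(z_{ij})$, where

$$F_k(z)=\int e^{\mathrm iku\cdot z}f_k(u)\,d\sigma(u).\tag{1}$$

The diffuse field $f_k=1$ gives $\operatorname{sinc}(k|z|)$, with $\operatorname{sinc}t=\sin t/t$. Fix $\kappa>1$. A field $f=(f_k)$ is *admissible* if

$$\int f_k\,d\sigma=1,\qquad \kappa^{-1}\le f_k\le\kappa .\tag{2}$$

No smoothness in direction or frequency is assumed. We write $G_k$ for the coherence function of a second field $g$. The wavenumbers are known and form a nonempty set $K\subset(0,k_{\max}]$, which may be a single point.

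### 2.2. Partial Measurements

Let $B$ be the ball of radius $a$ about the origin of $\mathbb R^D\subset\mathbb R^3$, where $D\in\{2,3\}$ is known. In a *random array* $X=(x_1,\dots,x_N)$, the positions are independent and uniform in $B$. As in [2], each pair is *retained* independently with probability $p\in(0,1]$. The set $E$ of measured pairs consists of the retained pairs with $|z_{ij}|\le d_{\max}$. It only specifies which coherences are available; the range $d_{\max}$ is not used as a length reference.

Positive constants $c,C,\delta_0,N_0$ may depend on $a,d_{\max},p,\kappa$ and $K$. The values of $c$ and $C$ may change between occurrences.

## 3. THEORETICAL ANALYSIS

### 3.1. Evaluation Measure

We compare two arrays by the largest error over all distances, measured or missing:

$$\operatorname{dist}(X,Y)=\max_{i,j}\big||x_i-x_j|-|y_i-y_j|\big|.$$

The *ambiguity* $\Delta(\delta)$ of $X$ is the supremum of $\operatorname{dist}(X,Y)$ over all $Y\in(\mathbb R^D)^N$ and admissible $f,g$ such that

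$$|F_k(x_i-x_j)-G_k(y_i-y_j)|\le\delta\qquad\text{for all }(i,j)\in E,\ k\in K.\tag{3}$$

Suppose that the data have errors at most $\delta/2$. Every admissible fit within that tolerance then has error at most $\Delta(\delta)$. Conversely, two configurations satisfying (3) can produce the same data, and any method errs by at least $\operatorname{dist}(X,Y)/2$ on one of them.

### 3.2. Theoretical Guarantees

Define

$$L(\delta)=\left(\frac{\log\log(1/\delta)}{\log(1/\delta)}\right)^2,\qquad L(0)=0,\qquad \varepsilon_N=\exp\left(-\frac{N^{2/D}}{\log^{3/2}N}\right).$$

**Theorem 1 (planar arrays).** *Let $D=2$ and $N\ge N_0$. With probability at least $1-N^{-3}$, a random array satisfies, for all $0\le\delta\le\delta_0$,*

$$c\left(L(\delta)+\frac1{N^2\log^4N}\right)\le\Delta(\delta)\le C\left(L(\delta)+\frac{\log^5N}{N^2}\right).\tag{4}$$

*The lower bound holds even if all pairs are measured and $f$ is exactly diffuse.*

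**Theorem 2 (volumetric arrays).** *Let $D=3$ and $N\ge N_0$. With probability at least $1-N^{-3}$, a random array satisfies, for all $0\le\delta\le\delta_0$,*

$$c\,\delta\le\Delta(\delta)\le C(\delta+\varepsilon_N).\tag{5}$$

**Theorem 3 (number of microphones).** *Let $K=(0,k_{\max}]$, and let all pairs be measured.*

*(i) If $D=3$ and $N\ge7$, then $\Delta(0)=0$ for almost every array. This remains true if each microphone has an unknown phase response, which may be an arbitrary function of $k$.*

*(ii) If $D=3$ and $2\le N\le6$, then $\Delta(0)>0$ for almost every array.*

*(iii) If $D=2$, then $\Delta(0)>0$ for every array of $N\ge2$ distinct points.*

The upper bounds allow any fixed amount of anisotropy, while the lower bounds hold for $\kappa$ arbitrarily close to one. Adding microphones therefore removes the bias in both dimensions, but on a table the required precision is prohibitive.

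To express this in recording time, let $K$ be finite. Suppose that we observe $T\ge N$ independent circular Gaussian snapshots at each frequency, with covariance $[F_k(z_{ij})]+\nu I$ and known $\nu>0$. With probability at least $1-1/T$, all sample covariances are accurate to $C\sqrt{\log T/T}$. The attainable errors are then at most

$$C\left(L(1/T)+\frac{\log^5N}{N^2}\right)\quad(D=2),\qquad C\left(\sqrt{\frac{\log T}{T}}+\varepsilon_N\right)\quad(D=3).$$

The term $L(1/T)$ is unavoidable. Indeed, for $\delta=T^{-2}$, the two configurations behind the lower bound in (4) give recordings with Kullback–Leibler divergence $O(TN^2\delta^2)=O(1/T)$.

## 4. GEOMETRY ESTIMATION

This section proves the upper bounds. Fix one $k\in K$, choose units in which $k=1$, and drop the subscript. Throughout, $N$ is large and

$$r=\min(d_{\max},a/4),\qquad \tau=(\log N)^{-1/10},\qquad s=(N^{-2}\log^2N)^{1/D}.$$

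### 4.1. Nearly Redundant Baselines

Equal baselines have equal coherences in every field (1), which is the principle of redundant calibration in radio astronomy [11]. A random array has many nearly equal baselines, and we show that they force affine structure. An exact analogue for random subsets of finite groups is due to Conlon and Gowers [12].

Fix a set $\mathcal G$ of $O(\tau^{-D})$ points $q$ with $B(q,\tau)\subset B$, such that every point of $B$ is within $2\tau$ of $\mathcal G$. An *$(i,q)$-triple* is a triple $(j,l,m)$ with

$$(i,j),(l,m)\in E,\qquad |x_j-q|\le\tau,\qquad |z_{ij}-z_{lm}|\le s.$$

**Lemma 1.** *With probability at least $1-N^{-3}$, the following hold for all indices $i,i'$ and all $q\in\mathcal G$.*

*(a) Every point of $B(0,r/2)$ is within $s$ of a measured baseline.*

*(b) Some $x_j\in B(q,\tau)$ has both pairs $(i,j)$ and $(i',j)$ retained.*

*(c) If $x_i,x_{i'}\in B(q,r/8)$, there are probability distributions on the $(i,q)$-triples and on the $(i',q)$-triples whose corresponding marginals differ by at most $C(\tau+|z_{ii'}|)$ in total variation. Moreover, some $(i,q)$-triple has $|x_l|\le\tau$.*

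*(d) If $D=2$, the points $0$ and $z_{ij}$, $i\ne j$, are $N^{-5}$-separated. Every axis-parallel square of side $4/N$ contains at most $C\log N$ of them.*

*Proof.* Except with probability $CN^6s^{5D}=N^{-4+o(1)}$, every ball of radius $s$ contains at most five microphones. Split the indices into three classes $I_1,I_2,I_3$ of nearly equal size. Condition on $x_i,x_{i'}$ and remove $i,i'$ from the classes.

Let $J\subset I_1$ consist of the indices satisfying (b), and let $J'=\{l\in I_2:|x_l|\le a/2\}$. Outside an event of probability $e^{-N^{1-o(1)}}$, we have $|J|\ge c\tau^DN$ and $|J'|\ge cN$, and some $l\in J'$ has $|x_l|\le\tau$. This gives (b).

For (c), take the uniform distribution on the $(i,q)$-triples in $J\times J'\times I_3$. Put $\beta=p(s/a)^D$, and count the triples with one index fixed.

- For fixed $j$, condition on the positions in $I_1\cup I_2$ and on $J$. The count is a sum over $m$ of independent variables in $[0,5]$. Its mean is $\beta|J'||I_3|$, because the balls $B(x_l-z_{ij},s)$ lie in $B$.
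- For fixed $l$, the same holds with mean $\beta|J||I_3|$.
- For fixed $m$, condition on $x_m$, on the positions in $I_1$ and on $J$. The count is a sum over $l\in I_2$ of independent variables in $[0,5]$, with mean at most $\beta|J||I_2|$. Equality holds if $x_m\in B(q-x_i,a/2-2\tau)$. The count is zero if $x_m\notin B(q-x_i,a/2+2\tau)$.

Each of the three displayed means is at least $c\tau^D\log^2N$. By Chernoff's inequality, each count is within a factor $1\pm\tau$ of that value, except with probability $\exp(-c\log^{3/2}N)$. In the shell between the two balls, we claim only the upper bound.

Thus the first two marginals are within $C\tau$ of uniform on $J$ and on $J'$. The third is within $C\tau$ of uniform on the indices of $I_3$ lying in $B(q-x_i,a/2)$. Here we use that the proportions of microphones in these balls and their intersections match the relative volumes within $\tau$, by Hoeffding's inequality. Replacing $i$ by $i'$ only translates the last ball, which proves (c).

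For (a), repeat the first count with $s/2$ in place of $s$, and with a point of an $s/2$-net of $B(0,r/2)$ in place of $z_{ij}$. All the union bounds involve polynomially many events.

In (d), separation fails with probability at most $CN^4N^{-10}$. The ordered pairs whose baselines lie in a given square form a directed graph with in-degrees and out-degrees at most five. Among $20m$ such pairs, there are therefore $m$ disjoint ones. The probability that these exist is at most $(N^{2m}/m!)(C/N^2)^m$. Take $m=\lceil\log N\rceil$ and sum over a grid of $O(N^2)$ squares. ∎

Assume the conclusions of Lemma 1 for the rest of Sections 4 and 5.

**Lemma 2.** *Let $h$ be a function on $\mathbb R^D$ with $|h|\le2$ and spectrum in a fixed ball. If $|h(z_{ij})|\le\theta$ on $E$, then*

$$|h(z)|+(s/\tau)|\nabla h(z)|\le C(\theta+\varepsilon_N)\qquad\text{for }|z|\le r/4.$$

*Proof.* Fix $z^0$ with $|z^0|\le r/4$. Put $n=\lfloor\tau/s\rfloor$ and

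$$H(z)=h(z)\prod_{b=1}^D\operatorname{sinc}^n(z_b-z^0_b).$$

The spectrum of $H$ lies in the ball of radius $2n$, so Bernstein's inequality gives $\|\nabla H\|_\infty\le2n\|H\|_\infty$. On $B(z^0,r/4)$, Lemma 1(a) yields $|H|\le\theta+2\tau\|H\|_\infty$. Elsewhere, $|H|\le2e^{-cn}\le\varepsilon_N$. Hence $\|H\|_\infty\le2(\theta+\varepsilon_N)$. At $z^0$, the functions $H$ and $h$ have the same value and gradient. ∎

### 4.2. Recovery up to an Affine Map

**Proposition 1.** *Suppose that (3) holds with $\delta\le\delta_0$ and $N\ge N_0$. There are a matrix $A$, with $\|A\|,\|A^{-1}\|\le C$, and a vector $b$ such that*

$$\max_i|y_i-Ax_i-b|+\sup_{|z|\le r/4}|F(z)-G(Az)|\le C(\delta+\varepsilon_N).\tag{6}$$

*Proof.* Consider any sequence of instances with $N\to\infty$ and $\delta\to0$. Choose $A_N,b_N$ to minimize $\rho=\max_i|y_i-A_Nx_i-b_N|$, and put $h(z)=F(z)-G(A_Nz)$. Then $|h(z_{ij})|\le\delta+2\rho$ on $E$. By Lemma 2, it suffices to find a subsequence along which $A_N$ has an invertible limit and $\rho=O(\delta+\varepsilon_N)$.

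We may assume that the densities converge weak-\* to admissible limits. Their coherence functions then converge to $F_*,G_*$, locally uniformly with all derivatives. Let $\Sigma_f,\Sigma_g$ be the Hessians of $-\Re F_*,-\Re G_*$ at the origin of $\mathbb R^D$. They are positive definite by (2).

*Step 1: the limit is affine.* We have $1-\Re F(z)\le|z|^2/2$ and $1-\Re G(z)\ge c\min(1,|z|^2)$. Hence sufficiently short measured pairs satisfy $|y_i-y_j|\le C(|z_{ij}|+\sqrt\delta)$. The common neighbours of Lemma 1(b) then give

$$|y_i-y_{i'}|\le C|z_{ii'}|+o(1)$$

for all pairs within a fixed small distance. Translate $Y$ so that $y_1=0$. By the Arzelà–Ascoli argument, along a subsequence $y_i=\varphi(x_i)+o(1)$ uniformly, with $\varphi$ Lipschitz on $B$.

By Lemma 1(b), the measured pairs become dense among the pairs closer than $r$. For such pairs, $G_*(\varphi(x)-\varphi(x'))=F_*(x-x')$. Expanding the real parts shows that $\psi=\Sigma_g^{1/2}\circ\varphi\circ\Sigma_f^{-1/2}$ satisfies

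$$|\psi(x)-\psi(x')|^2=|x-x'|^2+O(|x-x'|^4).$$

So $\psi$ is locally injective, and by invariance of domain it is a local homeomorphism in the interior. Both $\psi$ and its local inverses preserve the lengths of curves. Thus $\psi$ preserves distances locally and is a rigid motion. It follows that $\varphi$ is affine with invertible linear part $A$, that $\rho\to0$, and that $A_N\to A$.

*Step 2: linearization.* Suppose, for a contradiction, that $(\delta+\varepsilon_N)/\rho\to0$. Put

$$v_i=(y_i-A_Nx_i-b_N)/\rho,\qquad w(z)=(\nabla\Re G_*)(Az).$$

Then $|v_i|\le1$, and no affine function approximates all the $v_i$ with error less than one. Taylor's formula gives, uniformly on $E$,

$$\Re h(z_{ij})/\rho=w(z_{ij})\cdot(v_i-v_j)+o(1).$$

By Lemma 2, $h/\rho$ varies by $O(\tau)$ over distance $s$ in $B(0,r/4)$. Hence, if $|x_i-q|\le r/8$, every $(i,q)$-triple satisfies

$$w(x_i-q)\cdot(v_i-v_j-v_l+v_m)=o(1).\tag{7}$$

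The unknown function $h$ no longer appears.

*Step 3: averaging.* Average (7) for $i$ and for $i'$ over the distributions of Lemma 1(c), and subtract. The averages of $v_j,v_l,v_m$ depend only on the marginals, so

$$|w(x_i-q)\cdot(v_i-v_{i'})|\le C|z_{ii'}|+o(1).$$

Since $w(z)=-\Sigma_gAz+O(|z|^3)$, the vectors $w(x-q)$ with $q\in B\cap B(x,r/16)$ span $\mathbb R^D$. By compactness, they do so uniformly in $x\in B$. Therefore $|v_i-v_{i'}|\le C|z_{ii'}|+o(1)$ whenever $|z_{ii'}|\le r/32$. Along a subsequence, $v_i=v(x_i)+o(1)$ uniformly, with $v$ Lipschitz.

Now pass to the limit in (7), using triples with $|x_l|\le\tau$. For interior $x$ and small $z$,

$$w(z)\cdot\big(v(x)-v(x-z)\big)=w(z)\cdot\big(v(0)-v(-z)\big).$$

The left side is independent of $x$, and this property survives mollification of $v$. For a mollified $v$, the terms of second order in $z$ show that $U=A^T\Sigma_gv$ has constant symmetric gradient $e_{ab}=(\partial_aU_b+\partial_bU_a)/2$. The identity

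$$\partial_a\partial_bU_c=\partial_ae_{bc}+\partial_be_{ac}-\partial_ce_{ab}$$

makes $U$ affine. Hence $v$ itself is affine, and it approximates the $v_i$ with error $o(1)$. This is the required contradiction. ∎

### 4.3. Recovery of the Metric

Write $\theta=C(\delta+\varepsilon_N)$ for the right side of (6). It remains to bound the distance of the singular values of $A$ from one.

*Proof of Theorem 2.* Let $S=(A^TA)^{-1}$ and $\mathcal L=1+\sum S_{ab}\partial_a\partial_b$. This operator annihilates $G(Az)$, whereas

$$\mathcal LF(z)=\int u^T(I-S)u\;e^{\mathrm iu\cdot z}f(u)\,d\sigma(u).$$

If $S\ne I$, write the right side as $\|I-S\|\Phi(z)$. The function $\Phi$ and its first two derivatives are uniformly bounded. Fix a nonzero smooth function $\chi\ge0$ supported in $B(0,r/4)$. Integration by parts gives

$$\|I-S\|\int\chi|\Phi|^2=\int\big(F(z)-G(Az)\big)\,\mathcal L(\chi\overline\Phi)\,dz\le C\theta.$$

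The analytic function $\Phi$ is the Fourier transform of a nonzero measure, so $\int\chi|\Phi|^2>0$. This integral is bounded below uniformly, by compactness of the symmetric matrices of norm one and weak-\* compactness of (2). Hence $\|I-S\|\le C\theta$, which gives the upper bound.

For the lower bound, take $f=g=1$ and $Y=(1+\delta/2)X$. Then (3) holds because $|t\operatorname{sinc}'t|\le2$, and $X$ has diameter at least $a$. ∎

On a plane, the coherence satisfies no such differential equation. We use the following standard continuation estimate instead.

**Lemma 3.** *Let $\chi$ be entire, with $|\chi(t)|\le e^{b|t|}$ on $\mathbb C$ and $|\chi|\le\theta\le1$ on $[-t_0,t_0]$. There is an absolute constant $\alpha>0$ such that, for $R\ge t_0$ and $|t|\le R$,*

$$|\chi(t)|\le e^{2bR}\,\theta^{\alpha/\log(2R/t_0)}.$$

*Proof.* Apply the two-constants theorem to the disc of radius $2t_0$ slit along $[-t_0,t_0]$. It gives $|\chi|\le e^{2bt_0}\theta^{\alpha_0}$ for $|t|\le t_0$, with $\alpha_0$ absolute. Then apply Hadamard's three-circles theorem with radii $t_0,R,2R$. ∎

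*Proof of the upper bound in Theorem 1.* Fix a unit vector $e\in\mathbb R^2$ and put $\lambda=|Ae|$. Every coordinate of a uniform point on the sphere is uniform on $[-1,1]$. So $F(te)$ is the characteristic function of a density on $[-1,1]$ with values between $1/(2\kappa)$ and $\kappa/2$. Likewise, $G(tAe)$ corresponds to a density on $[-\lambda,\lambda]$ with values between $1/(2\kappa\lambda)$ and $\kappa/(2\lambda)$.

By (6), Lemma 3 and Cauchy's estimates, their moments up to order $2n$ differ by at most $C(2n)!\,\theta^c$. Suppose that $\lambda\ge1$. With $P_m$ the Legendre polynomials, put

$$P(t)=(n+1)^{-4}\Big(\sum_{m=0}^n(2m+1)P_m(t)\Big)^2.$$

This polynomial is nonnegative, is at least one on $[1,\infty)$, and has $\int_{-1}^1P=2/(n+1)^2$. Its coefficients have absolute sum at most $C^n$. Integrating it against the two densities gives

$$\frac{\lambda-1}{2\kappa\lambda}\le\frac{\kappa}{(n+1)^2}+C^n(2n)!\,\theta^c.$$

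Take $n=\lfloor c'\log(1/\theta)/\log\log(1/\theta)\rfloor$ with $c'$ small. Then $\lambda-1\le CL(\theta)$. If $\lambda<1$, exchange the densities and rescale by $\lambda$, which is bounded below. Thus $\big||Ae|-1\big|\le CL(\theta)$ for every $e$. Finally, $\theta\le CL(\theta)$ and

$$L(\theta)\le C\big(L(\delta)+L(\varepsilon_N)\big)\le C\big(L(\delta)+N^{-2}\log^5N\big).\qquad∎$$

## 5. INDISTINGUISHABLE PLANAR ARRAYS

We now restore the wavenumber $k$ and hide a dilation of the array by redistributing the noise in elevation. Write $u=(u',u_3)$ and $\eta=1-1/\kappa$. Any probability density with $|g-1|\le\eta$ is admissible. Matching moments by duality is a classical device for lower bounds [13]. The point here is to match them while keeping the density uniformly close to one.

### 5.1. Finite Measurement Precision

**Lemma 4.** *Let $n\ge1$ and $1\le\lambda\le1+c\eta/n^2$. There is a probability density $g$, depending only on $|u_3|$, such that $|g-1|\le\eta/2$ and*

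$$\int P(\lambda u')g\,d\sigma=\int P(u')\,d\sigma$$

*for all polynomials $P$ of degree at most $n$.*

*Proof.* Averaging over rotations of the plane, it suffices to treat radial $P$. Since $|u'|^2=1-t^2$ with $t=u_3$, these correspond to even polynomials $Q(t)$ of degree at most $n$. On this space, the generator of dilations of $u'$ is

$$\mathcal DQ=-(1-t^2)Q'(t)/t.$$

We bound its norm in $L^1[-1,1]$. For any $Q$ of degree at most $n$, let $U(\phi)=Q(\cos\phi)\sin\phi$. Bernstein's inequality in $L^1$ gives $\int_0^\pi|U'|\le(n+1)\|Q\|_1$. Consequently,

$$\|(1-t^2)Q'\|_1\le(n+2)\|Q\|_1,\qquad \sqrt{1-t^2}\,|Q(t)|\le(n+1)\|Q\|_1.$$

By the second inequality, the interval $|t|\le1/(8(n+1))$ carries at most half of $\|Q\|_1$. So $\|Q\|_1\le16(n+1)\|tQ\|_1$. Applying this to $\mathcal DQ$ and using the first inequality, we obtain $\|\mathcal D\|\le16(n+2)^2$.

The functional

$$Q\mapsto\int\big(e^{-(\log\lambda)\mathcal D}Q-Q\big)\,dt$$

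therefore has norm at most $\lambda^{16(n+2)^2}-1\le\eta/2$. By the Hahn–Banach theorem, it equals $\int Q\gamma\,dt$ for an even function $\gamma$ with $|\gamma|\le\eta/2$. Put $g=1+\gamma(u_3)$. Then $\int P(u')g\,d\sigma=\int P(u'/\lambda)\,d\sigma$, which is equivalent to the claim. Taking $P=1$ gives the normalization. ∎

Take $\lambda=1+c\eta/n^2$, $Y=\lambda X$ and $f=1$. Then $\operatorname{dist}(X,Y)\ge c/n^2$. Taylor expansion of the exponential gives, for $|z|\le2a$,

$$\Big|\operatorname{sinc}(k|z|)-\int e^{\mathrm iku\cdot\lambda z}g\,d\sigma\Big|\le\frac{2(4ak)^{n+1}}{(n+1)!}\le(Ck/n)^{n+1}.\tag{8}$$

For small $\delta>0$ and $n=\lceil2\log(1/\delta)/\log\log(1/\delta)\rceil$, this is at most $\delta$ throughout the band. Hence $\Delta(\delta)\ge cL(\delta)$.

Both fields in this construction are independent of frequency and exactly isotropic in azimuth. A circular horizontal power pattern therefore does not exclude this error.

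### 5.2. Exact Measurements

To obtain the floor, we remove the residual (8) at every baseline. Let $\mathcal S$ consist of $0$ and all the baselines of $Y$. Since $1\le\lambda\le2$, this set inherits Lemma 1(d).

**Lemma 5.** *There is $R\asymp N\log^2N$ such that, for all $k\in(0,k_{\max}]$ and all complex coefficients $c_z$,*

$$\int\Big|\sum_{z\in\mathcal S}c_ze^{\mathrm iku\cdot z}\Big|\,d\sigma\ge(k/R)^{C_1R}\sum_{z\in\mathcal S}|c_z|.$$

*Proof.* Normalize $\sum|c_z|=1$ and put $P(\xi)=\sum c_ze^{\mathrm i\xi\cdot z}$ for $\xi\in\mathbb R^2$. Choose $z^0$ with $|c_{z^0}|\ge N^{-2}$. Let $\mathcal S'$ contain the other points of $\mathcal S$ in the square of side $4/N$ centred at $z^0$. For $z'\in\mathcal S'$, let $e_{z'}$ be the unit vector along $z^0-z'$. Define

$$\Psi(z)=\prod_{z'\in\mathcal S'}\frac{\sin(e_{z'}\cdot(z-z'))}{\sin|z^0-z'|}\ \prod_{b=1}^2\operatorname{sinc}^m\big(N(z_b-z_b^0)\big),$$

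where $m=\lceil C'\log^2N\rceil$. By Lemma 1(d), $\Psi$ is the Fourier transform of a measure $\mu$ with total variation at most $e^{C\log^2N}$, where $C$ does not depend on $C'$. This measure is supported in $|\xi|\le R:=2mN$.

We have $\Psi(z^0)=1$ and $\Psi=0$ on $\mathcal S'$. On the rest of $\mathcal S$, $|\Psi|\le2^{-m}e^{C\log^2N}$. For large $C'$,

$$\Big|\int P\,d\mu\Big|=\Big|\sum c_z\Psi(z)\Big|\ge N^{-2}/2.$$

Hence $|P(\xi)|\ge e^{-R}$ at some point with $|\xi|\le R$. Lemma 3, applied on a line through this point and the origin, gives

$$\theta:=\max_{|\xi|\le k}|P(\xi)|\ge(k/R)^{CR}.$$

The function $u\mapsto P(ku')$ has a bounded Lipschitz constant on the sphere, so its $L^1$ norm is at least $c\theta^3$. ∎

*Proof of the lower bound in Theorem 1.* Take $n=\lceil C_2R\rceil$ with $C_2$ large. For $z\in\mathcal S$, let $b_z$ be the difference inside the absolute value in (8), evaluated at $z/\lambda$. Then $b_0=0$ and $b_{-z}=\overline{b_z}$. By Lemma 5, the functional

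$$\sum c_ze^{\mathrm iku\cdot z}\mapsto\sum c_zb_z$$

has norm at most $(R/k)^{C_1R}(Ck/n)^{n+1}\le\eta/2$ with respect to $L^1(\sigma)$, uniformly in $k$. It is therefore represented by a function $\gamma_k$ with $|\gamma_k|\le\eta/2$. By the symmetry of $b$, we may replace $\gamma_k$ by its real part.

The field $g_k=g+\gamma_k$ is admissible. In this field, $Y$ has exactly the coherences that $X$ has in the diffuse field, for all pairs and throughout the band. Thus $\Delta(0)\ge c/(N^2\log^4N)$. Together with Section 5.1, this proves the lower bound in (4). ∎

## 6. MINIMUM NUMBER OF MICROPHONES

### 6.1. Seven Microphones Suffice

Let $\mathcal H_n$ denote the real homogeneous polynomials of degree $n$ in three variables. Seven microphones form 21 pairs, and $\dim\mathcal H_2+\dim\mathcal H_4=6+15=21$. The baselines are highly dependent, so this count needs justification.

**Lemma 6.** *For almost every seven-point array, the following hold.*

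*(a) An element of $\mathcal H_2\oplus\mathcal H_4$ that vanishes at all baselines is zero.*

*(b) If $P\in\mathcal H_3$ and $P(z_{ij})=\vartheta_i-\vartheta_j$ for some numbers $\vartheta_i$, then $P=0$.*

*Proof.* Both statements assert full rank of a matrix whose entries are integer polynomials in the coordinates. It suffices to verify them at one configuration modulo 29.

The element $\zeta=7$ has order seven modulo 29. Take the points $(\zeta^t,\zeta^{2t},\zeta^{4t})$, $t\in\mathbb Z_7$. The pairs are $\{t+j,t-j\}$ with $j\in\{1,2,4\}$. Their baselines are $(\zeta^tx,\zeta^{2t}y,\zeta^{4t}z)$, where $(x,y,z)$ is, respectively,

$$(11,4,-1),\qquad(4,-1,11),\qquad(-1,11,4).\tag{9}$$

Give $x^ay^bz^c$ the weight $a+2b+4c$ modulo 7. A discrete Fourier transform in $t$ splits each matrix into blocks by weight, with the three rows (9). Cyclic substitution of the variables doubles the weight and permutes the rows. So only the weights 0, 1 and 3 need checking. For (a), the blocks are as follows.

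| Weight | Columns | Determinant modulo 29 |
|---|---|---|
| 0 | $x^3z,\ xy^3,\ yz^3$ | 20 |
| 1 | $z^2,\ y^4,\ x^2yz$ | 15 |
| 3 | $xy,\ y^3z,\ x^2z^2$ | 22 |

For (b), the differences $\vartheta_i-\vartheta_j$ contribute no column in weight 0, the column $x$ in weight 1, and the column $-z$ in weight 3. In weight 0, the only cubic is $xyz=14\ne0$. In weight 1, the columns $y^2z,x$ have minor 18 in the first two rows. In weight 3, the columns $x^3,yz^2,z$ have determinant 8. ∎

*Proof of Theorem 3(i).* Let the first seven points satisfy Lemma 6. Suppose that $(X,f)$ and $(Y,g)$ have equal coherences up to microphone phases. Choose a sequence $k\to0$ along which $f_k$ and $g_k$ converge weak-\*. Let $c_{n,k}(z)$ be the $n$th cumulant of $u\cdot z$ under $f_k$, so that $c_{n,k}\in\mathcal H_n$. Then

$$\log|F_k|=-\frac{k^2}2c_{2,k}+\frac{k^4}{24}c_{4,k}+O(k^6),\qquad \arg F_k=kc_{1,k}-\frac{k^3}6c_{3,k}+O(k^5).\tag{10}$$

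The moduli do not depend on the phases. Their leading terms give

$$|C_f^{1/2}(x_i-x_j)|=|C_g^{1/2}(y_i-y_j)|$$

for all pairs, where $C_f,C_g$ are the positive definite covariance matrices of the limiting densities. Hence $y_i=Ax_i+b$ with $A$ invertible.

Let $e_{n,k}$ be the difference between $c_{n,k}$ and the corresponding cumulant of $A^Tu$ under $g_k$. By (10), the polynomial $-k^2e_{2,k}/2+k^4e_{4,k}/24$ is $O(k^6)$ at every baseline. By Lemma 6(a), its coefficients are $O(k^6)$. So $e_{2,k}$ and $e_{4,k}$ tend to zero.

Next, sum the arguments around a triangle of microphones, which gives the closure phase of [14]. The microphone phases and the linear terms cancel. The limit of $e_{3,k}$ therefore sums to zero around every triangle, and it vanishes by Lemma 6(b).

In the limit, $u$ under $f$ and $A^Tu$ under $g$ have equal cumulants of orders two to four. After a translation by some vector $m$, their moments agree up to order four. The polynomial $(|\xi|^2-1)^2$ has mean zero under the first law, and hence under the second. By (2), $|A^Tu+m|=1$ for every unit vector $u$. Comparing $u$ with $-u$ gives $m=0$, so $A$ is orthogonal. ∎

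### 6.2. Smaller Arrays and Planar Arrays

Let $V_k$ be the real span of $1$ and the functions $\cos(k\xi\cdot z_{ij})$ of $\xi\in\mathbb R^3$. For $k>0$, no nonzero element of $V_k$ vanishes on the sphere. Indeed, its restriction is the far-field pattern of finitely many point sources, and a radiating field with zero far-field pattern vanishes by Rellich's lemma [15].

We extend $V_k$ to $k=0$ using the least space of de Boor and Ron [16]. Choose a basis $P_j$ of $V_1$ whose lowest-degree homogeneous Taylor terms, of degrees $n_j$, are linearly independent. The functions $k^{-n_j}P_j(k\xi)$ form a basis of $V_k$. As $k\to0$, they converge with all derivatives to a basis of a graded polynomial space $V_0$. Let $\mathcal N\subset V_0$ be the subspace vanishing on the sphere.

**Lemma 7.** *Let $Z\ne0$ be a symmetric matrix. Suppose that, for every nonzero $P\in\mathcal N$, the function $Zu\cdot\nabla P(u)$ has mean zero on the sphere and is not identically zero there. Then, for all small $\epsilon>0$ and $A=I+\epsilon Z$, the arrays $X$ and $AX$ have identical coherences on $(0,k_{\max}]$ in suitable admissible fields.*

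*Proof.* Choose $\eta'\in(0,1)$ with $(1+\eta')/(1-\eta')\le\kappa$. We claim that, for small $\epsilon$, all $k$ and all $P\in V_k$,

$$\Big|\int(P\circ A-P)\,d\sigma\Big|\le\eta'\big(\|P\|_{L^1(\sigma)}+\|P\circ A\|_{L^1(\sigma)}\big).\tag{11}$$

Otherwise, take counterexamples with $\epsilon\to0$ and unit coefficient vectors in the bases above. A subsequence converges to a nonzero $P_*\in V_{k_*}$. The left side of (11) is $O(\epsilon)$, so $P_*$ vanishes on the sphere. Hence $k_*=0$ and $P_*\in\mathcal N$.

On the sphere, $(P\circ A-P)/\epsilon\to Zu\cdot\nabla P_*$ uniformly. The left side of (11) is thus $o(\epsilon)$. The right side is at least $\eta'\|P\circ A-P\|_{L^1(\sigma)}$, which is at least a positive multiple of $\epsilon$. This contradiction proves the claim.

Apply the Hahn–Banach theorem to the pairs $(P,P\circ A)$ in $L^1\oplus L^1$. By (11), there are functions $|\gamma_1|,|\gamma_2|\le\eta'$ with

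$$\int P\,(1+\gamma_1)\,d\sigma=\int(P\circ A)(1+\gamma_2)\,d\sigma\qquad(P\in V_k).$$

We may take both functions even, so that the coherences are real. Taking $P=1$ shows that $1+\gamma_1$ and $1+\gamma_2$ have the same mass. Dividing by this mass gives the required fields. ∎

*Proof of Theorem 3(iii).* For a planar array, the elements of $V_0$ depend only on $(\xi_1,\xi_2)$. Such a polynomial vanishes on the sphere only if it is zero. So $\mathcal N=0$, and Lemma 7 applies with $Z=I$. ∎

*Proof of Theorem 3(ii).* Let $N=6$. For almost every array, Lemma 6(a) shows that the Taylor polynomials of degree four of the 16 generators of $V_1$ are independent. Their quadratic parts span $\mathcal H_2$. Hence

$$V_0=\mathbb R\oplus\mathcal H_2\oplus W,\qquad W\subset\mathcal H_4,\quad\dim W=9.$$

For $Q\in\mathcal H_2$, let $m_Q:\mathcal H_2\to\mathcal H_4/W$ be multiplication by $Q$. Squares span $\mathcal H_4$, so a generic $Q$ has $Q^2\notin W$.

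A generic $Q$ also has $\operatorname{rank}m_Q\ge2$. Otherwise all these maps would have rank at most one. For generic $Q,Q'$, the nonzero class of $QQ'$ would then span both images. All products would lie on one line of $\mathcal H_4/W$, whereas they span this six-dimensional space.

Replacing $X$ by $MX$ replaces $W$ by $\{P(M^T\xi):P\in W\}$. As $M$ varies, $|M^{-T}\xi|^2$ ranges over all positive definite forms. By Fubini's theorem, almost every array therefore has both properties for $Q=|\xi|^2$. For such an array,

$$\dim\mathcal N=16-\dim(W+|\xi|^2\mathcal H_2)\le5.$$

The symmetric matrices form a space of dimension six, so some $Z\ne0$ satisfies the mean-zero conditions of Lemma 7.

Every nonzero $P\in\mathcal N$ has the form $(|\xi|^2-1)q$, with $q$ even and of degree at most two. The factor $q$ does not vanish identically on the sphere, because $|\xi|^4\notin W$. Thus $Zu\cdot\nabla P=2q(u)\,u^TZu$ is not identically zero, and Lemma 7 applies.

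The matrix $I+\epsilon Z$ is not orthogonal, so it changes the shape of any four non-coplanar points. This proves the cases $N=4,5,6$. Arrays with $N\le3$ are planar and are covered by (iii). ∎

## 7. CONCLUSIONS

We treated the departure from diffuseness as an unknown power pattern shared by all microphone pairs. For large random arrays, local coherences at a single frequency determine the affine shape stably. In a volume, they determine the metric with error proportional to the measurement tolerance, up to a term that decays faster than any power of $N$. On a table, the worst-case error decreases only logarithmically with the tolerance and stops at order $N^{-2}$, up to logarithmic factors. When diffuseness cannot be guaranteed, this favours distributing the microphones in height.

The constants in Theorems 1 and 2 are not explicit, and we do not claim that $\varepsilon_N$ is optimal. Theorem 3(i) uses the low-frequency limit, where the plane-wave model describes real rooms least well. Efficient algorithms attaining these bounds, and fields with correlated reflections, remain open.
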